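\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\en}[1]{\|#1\|_{\cE}}

\title{The Optimal Trade-off between Convex and Nonconvex Rates\\
for Accelerated Gradient and Other Fixed-Step Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadimi and Lan showed that the accelerated gradient (AG) method is optimal for
smooth convex problems under one stepsize policy, and as fast as gradient descent
for smooth nonconvex problems under another. We determine, up to absolute
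constants, which pairs of rates a single policy can attain. Suppose that the
curvature of the objective lies between $-\ell$ and $L$, and that after $N$ steps
the bound on the squared gradient norm may exceed the optimal order by a factor
$\cO(e^A)$, where $A\ge1$. Then the best possible rate for the optimality gap on
convex problems is $\Theta(L/N^2+\ell/(AN))$. An explicit AG policy attains this
rate. No first-order method with predetermined real coefficients improves on it,
even on convex quadratics of one variable. In particular, the best convex rate
compatible with convergence on all smooth nonconvex problems is
$\Theta(1/(N\log N))$. The lower bound comes from applying the matrix-tree theorem
to the multipliers that certify the nonconvex rate.
\end{abstract}

\section{Introduction}\label{sec_intro}

Nesterov introduced the accelerated gradient (AG) method \cite{Nes83} for the problem
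\begin{equation}\label{NLP}
\Psi^*=\inf_{x\in\R^n}\Psi(x)
\end{equation}
with a smooth convex objective. Thirty years later, Ghadimi and Lan \cite{GL}
extended its analysis to objectives $\Psi=f+h$, where $h$ is convex, $f$ need not
be, and the two gradients have Lipschitz constants $L_h$ and $L_f$. Such an objective
satisfies
\begin{equation}\label{curv}
-\frac{\ell}{2}\|x-y\|^2\le \Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle
\le\frac{L}{2}\|x-y\|^2\qquad\forall x,y\in\R^n
\end{equation}
with $\ell=L_f$ and $L=L_f+L_h$. We fix $0<\ell\le L$ and write $\cF$ for the class
of differentiable functions, in any dimension, that satisfy \eqref{curv} and are
bounded below. The case $\ell=L$ is general smooth nonconvex optimization.

Two stepsize policies are given in \cite{GL}. An aggressive one reduces the
optimality gap of convex problems at the rate $\cO(1/N^2)$. A cautious one, close
to gradient descent, reduces the squared gradient norm of nonconvex problems at the
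rate $\cO(1/N)$. Ghadimi and Lan asked whether the aggressive policy can serve
both purposes, and showed that it can when proximal steps keep the iterates in a
bounded set. Later methods removed the bounded set by reacting to what they
observe. They compare function values \cite{GLZ,LiLin}, perform line searches
\cite{NGGD}, or monitor progress in order to estimate the curvature \cite{LOZ}.
Randomly drawn stepsizes have also been analyzed, for convex \cite{Even} and for
nonconvex problems \cite{Hermant}. None of these results says what can be achieved
by the original means, a list of stepsizes chosen in advance.

We study the following question, which does not seem to have been raised before.
\emph{How fast can a stepsize policy be on convex problems, if it must keep a
prescribed rate on nonconvex ones?} To make the answer independent of the
particular form of the AG recursion, we pose it for all fixed-step methods in the
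sense of \cite{DT,THG1}, with the randomized output used in \cite{GL}.
A \emph{fixed-step method} with $N\ge2$ points consists of a strictly lower triangular
matrix $H=(h_{kj})\in\R^{N\times N}$ and a probability vector $p\in\R^N$. It computes
\begin{equation}\label{method}
y_k=x_0-\sum_{j<k}h_{kj}\nabla\Psi(y_j),\qquad k=1,\ldots,N,
\end{equation}
and returns $y_R$, where $\operatorname{Prob}\{R=k\}=p_k$. The pair $(H,p)$ may depend
on $N$, $L$ and $\ell$, but not on $\Psi$ or $n$. The coefficients may have any size
and sign. Thus the model contains every predetermined choice of momentum, long
steps, averaging, restarts and quadratic regularization. We say that the method
\emph{attains} a pair $(U,V)$ of positive numbers if, for every $x_0$,
\begin{align}
\E\|\nabla\Psi(y_R)\|^2&\le U\,[\Psi(x_0)-\Psi^*]
&&\text{for all }\Psi\in\cF,\label{defU}\\
\E[\Psi(y_R)]-\Psi^*&\le V\,\|x_0-x^*\|^2
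&&\text{for all convex }\Psi\in\cF\text{ with a minimizer }x^*.\label{defV}
\end{align}
It matters that both bounds concern the same output, since otherwise one could run
two methods side by side. Taken separately, the two problems are understood. The
best order of $V$ is $L/N^2$ \cite{NY,Nes83}, and the best order of $U$ for
first-order methods is
\begin{equation}\label{defU0}
U_0:=\max\left\{\frac{L}{N^2},\ \frac{\sqrt{L\ell}}{N}\right\};
\end{equation}
see \cite{CDHS,ZG} for the lower bounds and \cite{KF,LOZ} for the upper bounds.

We obtain three results. First, for each $A>0$ we give a stepsize policy for the AG
method of \cite{GL} that attains
\[
U=\cO(e^AU_0),\qquad V=\cO\left(\frac{L}{N^2}+\frac{\ell}{AN}\right).
\]
It needs no bounded domain, no function values and no tests.

Second, we show that \eqref{defU} limits the growth, in the whole complex plane, of
the polynomials that describe a fixed-step method on quadratic functions. When
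$L\le N\ell$, they are bounded in mean square by $\cO(1+U/U_0)\,e^{25N|z|/\ell}$.
For $\ell=L$, this is the type of bound satisfied by the polynomial $(1-z/L)^N$ of
gradient descent.

Third, we deduce that our policy is optimal among all fixed-step methods. If
$V^*(U)$ is the infimum of those $V$ for which $(U,V)$ can be attained, then
\begin{equation}\label{main}
V^*(U)=\Theta\left(\frac{L}{N^2}+\frac{\ell}{N\log(U/U_0)}\right)
\qquad\text{for all } U\ge 2000\,U_0,
\end{equation}
with absolute constants. Hence the two optimal rates are compatible exactly when
$\ell=\cO(L/N)$. For $\ell=L$, a method whose nonconvex bound tends to zero can gain
a factor of order $\log N$ over the convex rate $L/N$, and no more.

Acceleration is known to have other costs. It accumulates oracle errors \cite{DGN},
and Nesterov's method can be exponentially sensitive to its starting point on convex
functions \cite{AK}. Counterexamples for individual methods with constant parameters
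are constructed in \cite{GDT}. Our lower bound has to treat all matrices $H$ at once.
It starts from performance estimation and its duality theory \cite{DT,THG1,THG2}.
The closest use of that framework known to us is by Grimmer, Jo and Park \cite{GJP},
who prove algebraic lower bounds over all fixed-step methods for convex problems.
The step that we believe to be new is to regard the dual multipliers as a weighted
directed graph and to bound the resolvent of $H$ by counting its spanning trees.

Section~\ref{sec_AG} presents the stepsize policy and its two rates.
Section~\ref{sec_lower} proves the lower bound, and Section~\ref{sec_concl}
discusses its scope.

\section{Stepsize policies for the accelerated gradient method}\label{sec_AG}

This section proves the upper bound in \eqref{main}. The policy has two phases. The
first, in Subsection~\ref{sub_phase1}, reduces the gap of a convex objective and
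increases that of a nonconvex one by a controlled factor. The second, in
Subsection~\ref{sub_phase2}, makes the gradient small. For convex problems, the idea
of joining two such phases appears in \cite{NGGD}. Both phases are instances of the
following algorithm from \cite{GL}, in which we also allow $\alpha_k=1$ for $k\ge2$.

\begin{algorithm}[H]
\caption{The AG method}\label{algAG}
\begin{algorithmic}
\STATE Input: $x_0\in\R^n$ and stepsizes $\alpha_k\in(0,1]$, $\beta_k>0$, $\lambda_k>0$.
\STATE Put $x_0^{ag}=x_0$. For $k=1,2,\ldots$, compute
\begin{align*}
x_k^{md}&=(1-\alpha_k)x_{k-1}^{ag}+\alpha_kx_{k-1},\\
x_k&=x_{k-1}-\lambda_k\nabla\Psi(x_k^{md}),\\
x_k^{ag}&=x_k^{md}-\beta_k\nabla\Psi(x_k^{md}).
\end{align*}
\end{algorithmic}
\end{algorithm}

For predetermined stepsizes, the points $y_k=x_k^{md}$ have the form \eqref{method}.

\subsection{Aggressive momentum with a short gradient step}\label{sub_phase1}

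The first phase is Nesterov's method with a gradient step $\beta$ that may be much
smaller than $1/L$. We parametrize it so that the sequences $\{x_k\}$ and
$\{x_k^{ag}\}$ meet at the end. The two potential functions in the proof are
standard; see, e.g., \cite{JNJ} for the first and \cite{Nes83} for the second.

\begin{lemma}\label{lem_phase1}
Let $\Psi\in\cF$, $N_1\ge1$ and $0<\beta\le1/L$. Run Algorithm~\ref{algAG} with
\begin{equation}\label{policy1}
\frac1{\alpha_k}=\frac{k+1}{2}\left[1-\frac{k(k-1)}{N_1(N_1+1)}\right],\qquad
\beta_k=\beta,\qquad\lambda_k=\frac{\beta}{\alpha_k},\qquad k=1,\ldots,N_1.
\end{equation}
Then $x_{N_1}=x_{N_1}^{ag}$, and the following bounds hold.
\begin{itemize}
\item[a)] $\Psi(x_{N_1}^{ag})-\Psi^*\le e^{\ell\beta N_1}[\Psi(x_0)-\Psi^*]$.
\item[b)] If $\Psi$ is convex with a minimizer $x^*$, then
$\Psi(x_{N_1}^{ag})-\Psi^*\le 2\|x_0-x^*\|^2/[\beta(N_1+1)^2]$.
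\end{itemize}
\end{lemma}

\begin{proof}
Write $y_k=x_k^{md}$, $w_k=x_k^{ag}$, $v_k=w_k-w_{k-1}$ and $v_0=0$. By \eqref{policy1},
\[
\frac1{\alpha_k}-1=\frac{k-1}{2}\left[1-\frac{k(k+1)}{N_1(N_1+1)}\right],
\]
so $\alpha_k\in(0,1]$ and $\alpha_1=\alpha_{N_1}=1$. Since $\beta_k=\alpha_k\lambda_k$, we have
$x_k-w_k=(1/\alpha_k-1)v_k$. Therefore $x_{N_1}=w_{N_1}$, and
\begin{equation}\label{momentum}
y_1=w_0,\qquad y_{k+1}=w_k+\frac{k-1}{k+2}\,v_k\quad(1\le k<N_1).
\end{equation}
The two inequalities in \eqref{curv}, together with $\beta\le1/L$, give for every $x$
\begin{equation}\label{basic}
\Psi(w_k)\le\Psi(x)+\frac{\|y_k-x\|^2-\|w_k-x\|^2}{2\beta}+\frac\ell2\|y_k-x\|^2.
\end{equation}
The last term can be omitted when $\Psi$ is convex.

For part a), take $x=w_{k-1}$ and note that $\|y_k-w_{k-1}\|\le\|v_{k-1}\|$. The quantity
$E_k=\Psi(w_k)-\Psi^*+\|v_k\|^2/(2\beta)$ then satisfies $E_k\le(1+\ell\beta)E_{k-1}$, which
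proves the claim.

For part b), put $\tau_k=(k+1)/2$, $z_0=x_0$ and $z_k=w_{k-1}+\tau_kv_k$, and take
$x=(1-1/\tau_k)w_{k-1}+x^*/\tau_k$. By \eqref{momentum}, $\tau_k(y_k-x)=z_{k-1}-x^*$ and
$\tau_k(w_k-x)=z_k-x^*$. Convexity and \eqref{basic} yield
\[
\tau_k^2[\Psi(w_k)-\Psi^*]+\frac{\|z_k-x^*\|^2}{2\beta}
\le(\tau_k^2-\tau_k)[\Psi(w_{k-1})-\Psi^*]+\frac{\|z_{k-1}-x^*\|^2}{2\beta}.
\]
These inequalities telescope, because $\tau_1=1$ and $\tau_k^2-\tau_k\le\tau_{k-1}^2$.
\end{proof}

\subsection{A periodic policy and the combined method}\label{sub_phase2}

We need an inequality between two points of the trajectory. Put
$\mu=L\ell/(L+\ell)$, so that $\ell/2\le\mu\le\ell$. Given triples
$(y_k,g_k,\phi_k)\in\R^n\times\R^n\times\R$, define
\begin{equation}\label{defQ}
w_k=y_k-\frac{g_k}{L},\qquad
Q_{ij}=\phi_i-\phi_j+\langle g_j,w_j-w_i\rangle+\frac\mu2\|w_j-w_i\|^2 .
\end{equation}
For a single function, the next lemma is a form of the known interpolation
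inequality \cite{THG2,RGP}. The version with two functions will be used in
Section~\ref{sec_lower}.

\begin{lemma}\label{lem_Q}
Let $\Psi^{(i)},\Psi^{(j)}\in\cF$ satisfy $\Psi^{(j)}\le\Psi^{(i)}+\delta$ on $\R^n$. For
$k\in\{i,j\}$, let $y_k\in\R^n$, $g_k=\nabla\Psi^{(k)}(y_k)$ and
$\phi_k=\Psi^{(k)}(y_k)-\|g_k\|^2/(2L)$. Then $\phi_k\ge\inf\Psi^{(k)}$ and $Q_{ij}\ge-\delta$.
\end{lemma}

\begin{proof}
The upper bound in \eqref{curv} says that $\Psi^{(k)}(x)\le\phi_k+\frac L2\|x-w_k\|^2$. Taking
$x=w_k$ gives the first claim. Next let $d=w_j-w_i$. For any vector $e$,
\[
\phi_j+\frac{\|g_j\|^2}{2L}+\langle g_j,e\rangle-\frac\ell2\|e\|^2
\le\Psi^{(j)}(y_j+e)\le\delta+\phi_i+\frac L2\Big\|d+e+\frac{g_j}{L}\Big\|^2.
\]
Thus $\phi_i-\phi_j+\langle g_j,d\rangle+\frac L2\|d+e\|^2+\frac\ell2\|e\|^2\ge-\delta$.
For $e=-Ld/(L+\ell)$, the left side is $Q_{ij}$.
\end{proof}

The second phase repeats a cycle of $m$ steps, along which $\lambda_k$ decreases linearly:
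\begin{equation}\label{policy2}
t_k=m-k+2,\qquad\alpha_k=\frac{4}{t_k+2},\qquad\beta_k=\frac1{4L},\qquad
\lambda_k=\frac{t_k}{8L},\qquad k=1,\ldots,m.
\end{equation}
One cycle is the method M-OGM-G of Zhou, Tian, So and Cheng \cite{ZTSC}, a variant of
OGM-G \cite{KF}, run with the constant $4L$. The weights in the proof below follow
the convex analysis in those papers. We add a control of the errors caused by
negative curvature.

\begin{lemma}\label{lem_phase2}
Let $\Psi\in\cF$ and let $m$ be an integer with $1\le m\le\sqrt{L/\ell}$. Run $J$ cycles of
\eqref{policy2} from $x_0=x_0^{ag}=\bar x$, and let $\bar y_j$ be the last point $x^{md}$ of
cycle $j$. Then
\[
\sum_{j=1}^J\|\nabla\Psi(\bar y_j)\|^2\le\frac{96L}{m^2}[\Psi(\bar x)-\Psi^*],\qquad
\max_{1\le j\le J}\Psi(\bar y_j)-\Psi^*\le12[\Psi(\bar x)-\Psi^*].
\]
\end{lemma}

\begin{proof}
Replace $\Psi$ by $\Psi/(4L)$. The stepsizes become $\beta_k=1$ and $\lambda_k=t_k/2$, and
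\eqref{curv} holds with $(\rho,1)$ in place of $(\ell,L)$, where
$\rho=\ell/(4L)\le1/(4m^2)$.

Consider one cycle that starts with $x_0=x_0^{ag}$. Write $g_k=\nabla\Psi(x_k^{md})$,
$w_k=x_k^{ag}$, $v_k=w_k-w_{k-1}$ and $\phi_k=\Psi(x_k^{md})-\|g_k\|^2/2$. In the first cycle put
$\phi_0=\Psi(\bar x)+\|g_1\|^2/2$. In later cycles let $\phi_0$ be the value $\phi_m$ of the
preceding cycle. For $k=1,\ldots,m$ we have
\begin{align}
\phi_{k-1}-\phi_k&\ge-\langle g_k,v_k\rangle-\frac\rho2\|v_k\|^2,\label{ineq1}\\
\phi_m-\phi_k&\ge\langle g_k,w_m-w_k\rangle-\frac\rho2\|w_m-w_k\|^2.\label{ineq2}
\end{align}
These follow from Lemma~\ref{lem_Q}, except for \eqref{ineq1} at the very first step,
where $\phi_0-\phi_1=\|g_1\|^2=-\langle g_1,v_1\rangle$.

Extend the formula for $t_k$ to $k=0$ and $k=m+1$, and define
\[
c_k=(t_k-1)t_k(t_k+1),\qquad\Lambda_k=\frac{(t_k-2)c_k}{4},\qquad
S_k=\sum_{j=1}^k\frac{2g_j}{c_j}\quad(0\le k\le m).
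\]
Then $\Lambda_{k-1}=(t_k+2)c_k/4$, so that $\alpha_k\Lambda_{k-1}=c_k$ and
$(1-\alpha_k)\Lambda_{k-1}=\Lambda_k$. The recursion
$x_k-w_k=(1-\alpha_k)(x_{k-1}-w_{k-1})-(\lambda_k-1)g_k$ now gives $x_k-w_k=-\Lambda_kS_k$ by
induction. As $\Lambda_m=0$, the next cycle again starts with equal points. Moreover,
\begin{equation}\label{gv}
g_k=\frac{c_k}{2}(S_k-S_{k-1}),\qquad v_k=-c_kS_{k-1}-g_k=-\frac{c_k}{2}(S_k+S_{k-1}).
\end{equation}

We first bound $D:=\sum_{k=1}^m\|v_k\|^2/t_k$. Since $c_k^2/t_k$ decreases with $k$,
\eqref{gv} implies $D\le\sum_{k=1}^m c_k^2\|S_k\|^2/t_k$. Also $c_{m+1}=0$, and
$1-c_{k+1}^2/c_k^2=3(2t_k-1)/(t_k+1)^2\ge2/t_k$ because $t_k\ge2$. Hence
\[
-\sum_{k=1}^m\langle g_k,v_k\rangle=\sum_{k=1}^m\frac{c_k^2-c_{k+1}^2}{4}\|S_k\|^2\ge\frac D2 .
\]
Summing \eqref{ineq1} and using $\rho t_k\le\rho(m+1)\le1/2$, we get
\begin{equation}\label{boundD}
\phi_0-\phi_m\ge D/4 .
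\end{equation}

Next put $a_k=1/[t_k(t_k+1)]$, so that $a_{k+1}-a_k=2/c_k$. Multiply \eqref{ineq1} by $a_k$
and \eqref{ineq2} by $2/c_k$, and sum over $k$. The left sides add up to
$a_1(\phi_0-\phi_m)$. By \eqref{gv}, the inner products add up to
\[
\sum_{k=1}^m\langle S_{k-1}-a_kg_k,v_k\rangle
=\sum_{k=1}^m\left[\Lambda_k\|S_k\|^2-\Lambda_{k-1}\|S_{k-1}\|^2+\frac{\|g_k\|^2}{c_k}\right]
\ge\frac{\|g_m\|^2}{6}.
\]
For the remaining terms, use $\|w_m-w_k\|^2\le(t_k-2)\sum_{j>k}\|v_j\|^2$,
$(t_k-2)/c_k\le a_k$ and $\sum_{k<j}a_k\le1/(t_j+1)$. Their total size is at most
\[
\frac\rho2\sum_{j=1}^m\left(a_j+\frac{2}{t_j+1}\right)\|v_j\|^2\le\rho D .
\]
Together with \eqref{boundD}, this shows that
\begin{equation}\label{cycle}
\|g_m\|^2\le6(a_1+4\rho)(\phi_0-\phi_m)\le\frac{12}{m^2}(\phi_0-\phi_m).
\end{equation}

The values $\phi_0-\Psi^*$ of successive cycles are therefore nonincreasing. By
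Lemma~\ref{lem_Q} they are nonnegative, and the first is at most
$2[\Psi(\bar x)-\Psi^*]$. Summing \eqref{cycle} over the cycles and undoing the scaling
proves the first bound. The second follows from
$\Psi(x_m^{md})-\Psi^*=\phi_m-\Psi^*+\|g_m\|^2/2\le6(\phi_0-\Psi^*)$.
\end{proof}

Joining the two phases gives the main result of this section.

\begin{theorem}\label{thm_upper}
Given $N\ge2$ and $A>0$, put
\[
N_1=\lfloor N/2\rfloor,\qquad\beta=\min\left\{\frac1L,\frac{A}{\ell N_1}\right\},\qquad
m=\min\left\{N_1,\lfloor\sqrt{L/\ell}\rfloor\right\},\qquad J=\lfloor N_1/m\rfloor .
\]
Run Algorithm~\ref{algAG} with the stepsizes \eqref{policy1}, followed by $J$ cycles of
\eqref{policy2}. Return the last point $x^{md}$ of a cycle chosen uniformly at random.
This method uses at most $N$ points and attains
\[
U=1728\,e^AU_0,\qquad V=\frac{96L}{N^2}+\frac{48\,\ell}{AN}.
\]
\end{theorem}

\begin{proof}
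The number of steps is $N_1+mJ\le N$. By Lemma~\ref{lem_phase1}, we may apply
Lemma~\ref{lem_phase2} with $\bar x=x_{N_1}^{ag}$. Part a) of the former then gives
\eqref{defU} with the constant $96Le^A/(m^2J)$. This is at most $1728e^AU_0$, because
$mJ\ge N_1/2\ge N/6$ and $1/m\le\max\{3/N,2\sqrt{\ell/L}\}\le3NU_0/L$.
Part b) gives \eqref{defV} with the constant $24/[\beta(N_1+1)^2]$. It remains to use
$1/\beta\le L+\ell N_1/A$ and $N_1+1\ge N/2$.
\end{proof}

Two features of this result deserve mention. First, the choice $A=\frac12\log N$
gives, for $\ell=L$, the rates $U=\cO(L/\sqrt N)$ and $V=\cO(L/(N\log N))$. So a
predetermined policy can converge on all of $\cF$ and still beat the order $L/N$ on
convex problems. Second, the periodic policy \eqref{policy2} by itself gives
$U=\cO(U_0)$. The order $\sqrt{L\ell}/N$ was first reached in \cite{LOZ}, by nested
regularized subproblems. Lemma~\ref{lem_phase2} shows that the plain AG recursion
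reaches it too, when $\ell$ is known.

\section{Lower bounds for fixed-step methods}\label{sec_lower}

In this section we show that the factor $e^A$ in Theorem~\ref{thm_upper} cannot be
avoided. Throughout, $(H,p)$ is a fixed-step method that satisfies \eqref{defU}.
Subsection~\ref{sub_mult} derives from this assumption a norm in which the resolvent
of $H$ is under control. Subsection~\ref{sub_growth} compares that norm with the output
distribution and bounds the behavior of the method on quadratics.
Subsection~\ref{sub_tradeoff} proves \eqref{main}.

\subsection{Multipliers and a resolvent bound}\label{sub_mult}

We begin with the converse of Lemma~\ref{lem_Q}. It is known in an equivalent form
\cite{THG2,DS,RGP}, and we include a short proof.

\begin{lemma}\label{lem_interp}
Suppose that the triples $(y_k,g_k,\phi_k)$, $k=1,\ldots,N$, satisfy $\phi_k\ge0$ for all $k$
and $Q_{ij}\ge0$ for all $i,j$. Then there is a nonnegative $\Psi\in\cF$ with
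$\nabla\Psi(y_k)=g_k$ and $\Psi(y_k)=\phi_k+\|g_k\|^2/(2L)$ for all $k$.
\end{lemma}

\begin{proof}
Define
\[
\varphi(w)=\max\Big\{0,\ \max_j\big[\phi_j+\langle g_j,w-w_j\rangle-\tfrac\mu2\|w-w_j\|^2\big]\Big\},
\qquad\Psi(x)=\inf_w\Big\{\varphi(w)+\tfrac L2\|w-x\|^2\Big\}.
\]
Then $\Psi\ge0$, the function $\varphi+\frac\mu2\|\cdot\|^2$ is convex, and
$\varphi(w_k)=\phi_k$ by the hypotheses. The function $\Psi-\frac L2\|\cdot\|^2$ is an
infimum of affine functions, hence concave. The function
\[
\Psi(x)+\frac\ell2\|x\|^2=\inf_w\left\{\varphi(w)+\frac\mu2\|w\|^2
+\frac{L+\ell}{2}\Big\|x-\frac{L}{L+\ell}w\Big\|^2\right\}
\]
is a partial infimum of a jointly convex function, hence convex. These two facts
imply that $\Psi$ is differentiable and satisfies \eqref{curv}. Finally,
\[
\varphi(w)+\frac L2\|w-y_k\|^2\ge\phi_k+\frac{\|g_k\|^2}{2L}+\frac{L-\mu}{2}\|w-w_k\|^2,
\]
with equality at $w=w_k$. This gives the value of $\Psi(y_k)$. The upper bound
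$\Psi(x)\le\phi_k+\frac L2\|x-w_k\|^2$ is thus tight at $y_k$, so
$\nabla\Psi(y_k)=L(y_k-w_k)=g_k$.
\end{proof}

The next lemma is performance estimation duality \cite{DT,THG1}. By giving up a
factor of two, we avoid any constraint qualification and get strictly positive
multipliers. All sums involving $\omega_{ij}$ run over $i\ne j$.

\begin{lemma}\label{lem_dual}
There are numbers $\omega_{ij}>0$, $i\ne j$, with the following property. For all vectors
$g_1,\ldots,g_N$ of any common dimension and all $\phi_1,\ldots,\phi_N\ge0$, with
$y_k=-\sum_{j<k}h_{kj}g_j$,
\begin{equation}\label{certificate}
\sum_kp_k\|g_k\|^2+\sum_{i,j}\omega_{ij}Q_{ij}\le2U\left(\phi_1+\frac{\|g_1\|^2}{2L}\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $Q_0=\sum_kp_k\|g_k\|^2-2U(\phi_1+\|g_1\|^2/(2L))$. Both $Q_0$ and the $Q_{ij}$ are linear
functions of $(Z,\phi)$, where $Z$ is the Gram matrix of the $g_k$. Consider the compact
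convex set
\[
\mathcal D=\Big\{(Z,\phi):\ Z\succeq0,\ \phi\ge0,\ \operatorname{tr}Z+\sum_k\phi_k=1\Big\}.
\]
Suppose that $Q_0$ and all $Q_{ij}$ are nonnegative at a point of $\mathcal D$. Realize $Z$
by vectors in $\R^N$, and let $\Psi\ge0$ be the function from Lemma~\ref{lem_interp}. On
this function, the method started at $x_0=0$ generates the points $y_k$. By $Q_0\ge0$
and \eqref{defU},
\[
2U\Psi(0)\le\sum_kp_k\|g_k\|^2\le U\Psi(0).
\]
Hence $\Psi(0)=0$. The origin is then a minimizer and the method never leaves it. So
$Z=0$ and $\phi=0$, a contradiction.

The image of $\mathcal D$ under $(Q_0,(Q_{ij}))$ can therefore be strictly separated from
the nonnegative orthant. This gives nonnegative weights with
$\omega_0Q_0+\sum\omega_{ij}Q_{ij}<0$ on $\mathcal D$. By compactness, the inequality survives a
small increase of all the weights. Dividing by $\omega_0$ and using homogeneity proves
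\eqref{certificate}.
\end{proof}

Fix such multipliers, and define two bilinear forms on $\R^N$ by
\[
\cE(u,v)=\sum_{i,j}\omega_{ij}(u_j-u_i)(v_j-v_i),\qquad
B(u,v)=\sum_{i,j}\omega_{ij}\,u_j(v_j-v_i).
\]
The form $\cE$ is an inner product on $X=\{u\in\R^N:u_1=0\}$, and we write $\en{\cdot}$ for its
norm. Since $H$ is strictly lower triangular, it maps $\R^N$ into $X$ and is nilpotent
on $X$. Define $K:X\to X$ by $\cE(Ku,v)=B(u,v)$ for $u,v\in X$. Adjoints, operator
inequalities and determinants of operators will refer to the space $(X,\cE)$ or to its
complexification $X_{\mathbb C}$.

We record two consequences of \eqref{certificate}. Taking all $g_k=0$ and letting $\phi$ run
through the coordinate vectors, we find
\begin{equation}\label{flow}
\nu_j:=\sum_i(\omega_{ij}-\omega_{ji})\ge0\quad(j\ge2),\qquad\sum_{j\ge2}\nu_j\le2U .
\end{equation}
Thus $\omega$ is a flow whose only source is the index $1$. With $\one=(1,\ldots,1)$, the
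definition of $\nu_j$ gives, for $u\in X$,
\begin{equation}\label{Bsym}
B(\one,u)=\sum_{j\ge2}\nu_ju_j,\qquad 2B(u,u)=\en{u}^2+\sum_{j\ge2}\nu_ju_j^2 .
\end{equation}
Taking instead $\phi=0$ and scalars $g_k$, and writing $G=H+I/L$, we find
\begin{equation}\label{scalar}
\frac\mu2\,\cE(Gg,Gg)\le B(g,Gg)+\frac UL\,g_1^2\qquad\forall g\in\R^N .
\end{equation}

We know nothing about the sizes of the individual multipliers. The point of the
following lemma is that its bound does not depend on them.

\begin{lemma}\label{lem_tree}
For all $t\ge0$ we have $0<\det(I+tK)\le(1+t)^{N-1}$.
\end{lemma}

\begin{proof}
Put $c_{ji}(t)=(1+t)\omega_{ij}+\omega_{ji}$. For $u,v\in X$,
\[
\cE((I+tK)u,v)=\sum_{j\ge2}u_j\sum_{i\ne j}c_{ji}(t)(v_j-v_i).
\]
The matrix of this form, indexed by $2,\ldots,N$, has the entry $\sum_{i\ne j}c_{ji}(t)$ in
position $(j,j)$ and the entry $-c_{ji}(t)$ in position $(j,i)$. Tutte's directed
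matrix-tree theorem \cite{Tutte} states that the determinant of such a matrix is
\[
T(t)=\sum_\pi\prod_{j=2}^Nc_{j\pi(j)}(t),
\]
where $\pi$ runs over the maps $\{2,\ldots,N\}\to\{1,\ldots,N\}$ whose iterates lead every index
to $1$. Since $0<c_{ji}(t)\le(1+t)c_{ji}(0)$, we get $0<T(t)\le(1+t)^{N-1}T(0)$. Finally,
$\det(I+tK)=T(t)/T(0)$.
\end{proof}

We now transfer this bound from $K$ to $H$. Estimating a resolvent by a determinant is
a classical device in the theory of Volterra operators; see \cite{GK}. The
finite-dimensional form that we need is proved directly.

\begin{lemma}\label{lem_resolvent}
The following estimates hold.
\begin{itemize}
\item[a)] $\en{(I+zH)^{-1}u}^2\le2e^{24N|z|/\ell}\en{u}^2$ for all $z\in\mathbb C$ and $u\in X_{\mathbb C}$.
\item[b)] $\en{H\one}^2\le32\,UN/\ell^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with part a). By \eqref{flow} and \eqref{Bsym}, $K+K^*\succeq I$. In particular
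$\en u\le2\en{Ku}$ on $X$. Applying \eqref{scalar} to $u\in X$ gives
$\en{Gu}\le(2/\mu)\en{Ku}$. Therefore
\[
\en{Hu}\le\left(\frac2\mu+\frac2L\right)\en{Ku}\le\frac6\ell\en{Ku}.
\]
Put $W=I+|z|^2H^*H$ and $t=6|z|/\ell$. Then
$W\preceq I+t^2K^*K\preceq(I+tK)^*(I+tK)$, and Lemma~\ref{lem_tree} yields
\begin{equation}\label{detW}
\det W\le(1+t)^{2N}\le e^{12N|z|/\ell}.
\end{equation}
The positive definite operators $W_\pm=(I\pm zH)^*(I\pm zH)$ have sum $2W$. Each has
determinant one, because $H$ is nilpotent. We may thus write
$W^{-1/2}W_\pm W^{-1/2}=I\pm Y$, where $Y$ is self-adjoint with eigenvalues
$\eta_i\in(-1,1)$ and $\prod_i(1-\eta_i^2)=(\det W)^{-2}$. Every factor in this product is
at most one, so
\[
2(1+\eta_i)\ge1-\eta_i^2\ge(\det W)^{-2}\qquad\forall i.
\]
It follows that $W_+\succeq\frac12(\det W)^{-2}W\succeq\frac12(\det W)^{-2}I$. In view of
\eqref{detW}, this proves part a).

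We turn to part b). The upper bound in Lemma~\ref{lem_tree} is an equality at $t=0$, so
comparing derivatives there gives $\operatorname{tr}K\le N-1$. The positive semidefinite
operator $K+K^*-I$ then has trace, and hence norm, at most $N-1$. By \eqref{Bsym}, this
means that $\sum_{j\ge2}\nu_ju_j^2\le(N-1)\en u^2$ on $X$.

Let $s=H\one$. Apply \eqref{scalar} to $g=\one$, and note that $G\one$ and $s$ differ by a
constant vector. With \eqref{flow}, \eqref{Bsym} and the Cauchy--Schwarz inequality, we get
\[
\frac\ell4\en s^2\le\sum_{j\ge2}\nu_js_j+\frac UL
\le\sqrt{2U(N-1)}\,\en s+\frac U\ell\le\frac\ell8\en s^2+\frac{4UN}{\ell},
\]
which is the claim.
\end{proof}

\subsection{Growth of the residual polynomials}\label{sub_growth}

To use Lemma~\ref{lem_resolvent}, we must bound $\sum_kp_ku_k^2$ in terms of $\en u^2$. We
do so by testing \eqref{certificate} on a hard function whose scale changes from one
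query to the next. The function is adapted from the chain of Carmon, Duchi, Hinder
and Sidford \cite{CDHS}, which was also used in \cite{ZG}. Our modification ensures
that a change of scale alters its values by a bounded amount.

Put $\varepsilon=\ell/L$. For $r\ge0$ and $\xi\in\R^N$, with the convention $\xi_{N+1}=0$, let
\[
F_r(\xi)=\int_{\xi_1}^\infty\big(\max\{|s|,r\}-s\big)\,ds
+\frac12\sum_{i=1}^N(\xi_i-\xi_{i+1})^2
+\varepsilon\sum_{i=1}^N\int_{\xi_i}^\infty\chi_r(s)\,ds,
\]
where $\chi_r(s)=\min\{|s|,\max\{2r-s,0\}\}$.

\begin{lemma}\label{lem_chain}
The functions $F_r$ have the following properties.
\begin{itemize}
\item[a)] $F_r\ge0$, $F_0(0)=0$ and $LF_r/7\in\cF$.
\item[b)] $|F_r(\xi)-F_{r'}(\xi)|\le(1+\varepsilon N)|r^2-r'^2|$ for all $\xi$ and all $r,r'\ge0$.
\item[c)] If $k\ge1$ and $\xi_i=0$ for all $i\ge k$, then $\partial_iF_r(\xi)=0$ for all $i>k$.
\item[d)] If $\xi_N=0$, then $\|\nabla F_r(\xi)\|^2\ge2^{-10}\varepsilon^{3/2}r^2$.
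\end{itemize}
\end{lemma}

\begin{proof}
Both integrands are nonnegative and vanish for $s\ge2r$. The three terms of $F_r$ are
continuously differentiable, with curvatures in $[0,2]$, $[0,4]$ and
$[-\varepsilon,\varepsilon]$. This proves a). Both integrands are also nondecreasing in $r$.
When $r'$ grows to $r$, the increase of each has integral $r^2-r'^2$ over $\R$. This
proves b).

Set $\xi_0=\max\{|\xi_1|,r\}$ and $\xi_i=0$ for $i>N$, and define
\[
\gamma_i=\xi_{i-1}-2\xi_i+\xi_{i+1}+\varepsilon\chi_r(\xi_i),\qquad i\ge1 .
\]
Then $\gamma_i=-\partial_iF_r(\xi)$ for $i\le N$, and c) follows from $\chi_r(0)=0$.

For d), we may assume that $r>0$. Since $\xi_N=0$, we have $\gamma_i=0$ for $i>N$. Let
$i_0\ge0$ be the largest index with $\xi_{i_0}\ge r$. For $i>i_0$ we have $\xi_i<r$ and
$\chi_r(\xi_i)=|\xi_i|$. Put $\theta=\sqrt\varepsilon/8$. Summation by parts gives
\[
\sum_{j\ge1}je^{-\theta j}\gamma_{i_0+j}=e^{-\theta}\xi_{i_0}
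+\sum_{j\ge1}e^{-\theta j}\Big\{\big[2j(\cosh\theta-1)-2\sinh\theta\big]\xi_{i_0+j}
+\varepsilon j|\xi_{i_0+j}|\Big\}.
\]
Here $2(\cosh\theta-1)\le\varepsilon/2$ and $2\sinh\theta\le3\theta$. The expression in braces is
therefore at least $\frac12\varepsilon j|\xi_{i_0+j}|-3\theta\max\{\xi_{i_0+j},0\}$. This is
nonnegative for $j\ge6\theta/\varepsilon$ and at least $-3\theta r$ for the other $j$. So the
right side is at least
\[
\left(e^{-\theta}-\frac{18\theta^2}{\varepsilon}\right)r\ge\left(\frac78-\frac9{32}\right)r\ge\frac r2 .
\]
On the other hand,
$\sum_{j\ge1}j^2e^{-2\theta j}=\cosh\theta/(4\sinh^3\theta)\le1/(2\theta^3)=2^8\varepsilon^{-3/2}$.
The Cauchy--Schwarz inequality now gives d).
\end{proof}

\begin{lemma}\label{lem_output}
If $L\le N\ell$, then
\[
\sum_kp_k|u_k|^2\le\frac{2^{14}N^2}{\sqrt{L\ell}}\,\en u^2\qquad\forall u\in X_{\mathbb C}.
\]
\end{lemma}

\begin{proof}
By separating real and imaginary parts, we may assume that $u\in X$. Give the edge
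$\{i,j\}$ of the complete graph on $\{1,\ldots,N\}$ the length $(u_i-u_j)^2$, and let $r_k^2$
be the length of a shortest path from $1$ to $k$, with $r_k\ge0$. The triangle
inequality, and the Cauchy--Schwarz inequality along a shortest path, give
\begin{equation}\label{scales}
r_1=0,\qquad|r_i^2-r_j^2|\le(u_i-u_j)^2,\qquad r_k^2\ge u_k^2/N .
\end{equation}
Let $\Psi^{(k)}=LF_{r_k}/7$, and define recursively
\[
y_k=-\sum_{j<k}h_{kj}g_j,\qquad g_k=\nabla\Psi^{(k)}(y_k),\qquad
\phi_k=\Psi^{(k)}(y_k)-\frac{\|g_k\|^2}{2L}.
\]
By Lemma~\ref{lem_chain}.c) and induction, only the first $k-1$ coordinates of $y_k$ can be
nonzero. So Lemma~\ref{lem_chain}.d) applies to every $y_k$, and with \eqref{scales} it gives
\[
\|g_k\|^2\ge\frac{\ell\sqrt{L\ell}}{49\cdot2^{10}N}\,u_k^2 .
\]
Lemma~\ref{lem_chain}.a) gives $g_1=0$ and $\phi_1=0$. By Lemma~\ref{lem_Q},
Lemma~\ref{lem_chain}.b) and \eqref{scales}, we have $\phi_k\ge0$ and
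\[
Q_{ij}\ge-\frac{L+N\ell}{7}(u_i-u_j)^2\ge-\frac{2N\ell}{7}(u_i-u_j)^2 .
\]
Inequality \eqref{certificate} therefore yields
$\sum_kp_k\|g_k\|^2\le\frac27N\ell\,\en u^2$. The claim follows, since
$14\cdot2^{10}\le2^{14}$.
\end{proof}

Define the \emph{residual polynomials} $P_1,\ldots,P_N$ as the entries of
\[
P(z)=(I+zH)^{-1}\one .
\]
They have real coefficients and degree less than $N$, and $P_k(0)=1$. If $z$ is real,
$\Psi(x)=zx^2/2$ and $x_0=1$, then \eqref{method} gives $y_k=P_k(z)$. The preceding lemmas
bound these polynomials for complex $z$ as well.

\begin{theorem}\label{thm_growth}
If a fixed-step method satisfies \eqref{defU} and $L\le N\ell$, then
\[
\sum_{k=1}^Np_k|P_k(z)|^2\le2^{21}\left(1+\frac U{U_0}\right)e^{25N|z|/\ell}
\qquad\forall z\in\mathbb C .
\]
\end{theorem}

\begin{proof}
In this range $U_0=\sqrt{L\ell}/N$. Write $P(z)=\one+u$, where
$u=-z(I+zH)^{-1}H\one\in X_{\mathbb C}$, and put $t=N|z|/\ell$. By
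Lemmas~\ref{lem_resolvent} and~\ref{lem_output},
\[
\sum_kp_k|u_k|^2\le\frac{2^{14}N^2}{\sqrt{L\ell}}\cdot|z|^2\cdot2e^{24t}\cdot\frac{32UN}{\ell^2}
=2^{20}\,\frac U{U_0}\,t^2e^{24t}.
\]
Now use $t^2\le e^t$ and $|P_k(z)|^2\le2+2|u_k|^2$.
\end{proof}

\subsection{The trade-off}\label{sub_tradeoff}

The classical lower bound for quadratics \cite{NY} uses only the degree of the residual
polynomials. Theorem~\ref{thm_growth} allows us to replace them, near the origin, by
polynomials of degree $\cO(\log(2+U/U_0))$.

\begin{theorem}\label{thm_lower}
Suppose that a fixed-step method satisfies \eqref{defU}, and that it satisfies
\eqref{defV} for the univariate functions $\Psi(x)=zx^2/2$ with $0<z\le L$. Then
\begin{equation}\label{lower}
V\ge\max\left\{\frac{L}{64N^2},\ \frac{\ell}{10^6\,N\log(2+U/U_0)}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Markov's inequality \cite{BE} states that a real polynomial $q$ of degree at most $d$
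satisfies $|q'|\le2d^2M/r$ on $[0,r]$, where $M=\max_{[0,r]}|q|$. For $d\ge1$ and $\delta>0$, it
has the following consequence:
\begin{equation}\label{markov}
q(0)=1\ \text{ and }\ |q|\le\tfrac12\text{ on }[\delta,r]
\qquad\Longrightarrow\qquad\delta\ge\frac{r}{4d^2}.
\end{equation}
This is trivial if $\delta>r$. Otherwise $M\ge1$ is attained in $[0,\delta)$, while
$|q(\delta)|\le M/2$, so $M/2\le2d^2M\delta/r$.

Let $q(z)=\sum_kp_kP_k(z)^2$. This polynomial has degree at most $2N$ and satisfies
$q(0)=1$. The assumption on quadratics says that
\begin{equation}\label{qsmall}
0\le q(z)\le2V/z\qquad\forall z\in(0,L].
\end{equation}
Applying \eqref{markov} with $\delta=4V$, $r=L$ and $d=2N$ gives $V\ge L/(64N^2)$.

For the second bound, put
\[
a=\frac{25N}{\ell},\qquad b=22\log\left(2+\frac U{U_0}\right)>1,\qquad r=\frac{b}{4a}.
\]
It suffices to show that $V\ge\ell/(28800\,Nb)$. If $L>N\ell$, then $\ell/(Nb)\le L/N^2$ and
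the first bound is enough. The same holds if $r>L$, since then $b>100N$. So assume that
$L\le N\ell$ and $r\le L$.

Theorem~\ref{thm_growth} gives $|q(z)|\le e^{b+a|z|}$, and hence $|q|\le e^{2b}$ on the circle
$|z|=4r$. Let $\tilde q$ be the Taylor polynomial of $q$ at $0$ of order
$d=\lceil2b\rceil\le3b$. By Cauchy's estimates, for $z\in[0,r]$,
\[
|q(z)-\tilde q(z)|\le e^{2b}\sum_{j>d}4^{-j}\le\frac13\left(\frac e4\right)^{2b}\le\frac14 .
\]
Together with \eqref{qsmall}, this shows that $|\tilde q|\le1/2$ on $[8V,r]$. Since
$\tilde q(0)=1$, \eqref{markov} gives
\[
V\ge\frac{r}{32d^2}\ge\frac1{1152\,ab}=\frac{\ell}{28800\,Nb}. \qedhere
\]
\end{proof}

We can now prove \eqref{main}. We also show that the lower bound remains valid if the
output is the point with the smallest gradient, as in the deterministic results of
\cite{GL}, among any set of points that have the convex guarantee.

\begin{corollary}\label{cor_main}
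Let $N\ge2$ and $0<\ell\le L$.
\begin{itemize}
\item[a)] Relation \eqref{main} holds, and the policy of Theorem~\ref{thm_upper} with
$A=\log(U/(1728U_0))$ attains this order.
\item[b)] Let $y_1,\ldots,y_N$ be given by \eqref{method}, and let $\mathcal K\subseteq\{1,\ldots,N\}$
be nonempty. Suppose that each $y_k$ with $k\in\mathcal K$ satisfies \eqref{defV} in place of
$y_R$, and that $\min_{k\in\mathcal K}\|\nabla\Psi(y_k)\|^2\le U[\Psi(x_0)-\Psi^*]$ for all
$\Psi\in\cF$ and all $x_0$. Then \eqref{lower} holds.
\end{itemize}
\end{corollary}

\begin{proof}
For $U\ge2000U_0$, both $A$ and $\log(2+U/U_0)$ are within absolute constant factors of
$\log(U/U_0)$. So part a) follows from Theorems~\ref{thm_upper} and~\ref{thm_lower}.

For part b), let $\mathcal S\subseteq\R^{\mathcal K}$ be the set of all vectors
$(\|\nabla\Psi(y_k)\|^2)_{k\in\mathcal K}$ that arise from $x_0=0$ and some $\Psi\in\cF$ with
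$\Psi(0)-\Psi^*\le1$. Replacing $\Psi(x)$ by $t\Psi(x/\sqrt t)$, with $t>0$, preserves $\cF$ and
multiplies both the initial gap and this vector by $t$. Functions of the form
\[
t\,\Psi_1(x/\sqrt t)+(1-t)\,\Psi_2(x'/\sqrt{1-t}),\qquad 0<t<1,
\]
on a product space therefore show that $\mathcal S$ is convex. By hypothesis, $\mathcal S$ does
not meet the open convex set $\{v:v_k>U\ \forall k\in\mathcal K\}$. Separating the two sets
gives a probability vector $p$ on $\mathcal K$ with $\langle p,v\rangle\le U$ for all
$v\in\mathcal S$. By translation and scaling, $(H,p)$ satisfies \eqref{defU}. It also satisfies
\eqref{defV}, so Theorem~\ref{thm_lower} applies.
\end{proof}

Let us spell out what these results say. First, $U=\cO(U_0)$ and $V=\cO(L/N^2)$ can be
attained together if and only if $\ell=\cO(L/N)$. In the notation of \cite{GL}, one
policy can be optimal for both tasks only up to a horizon of order $(L_f+L_h)/L_f$.

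Second, let $\ell=L$, so that $U_0=L/N$. A method that keeps the nonconvex rate of gradient
descent has $V=\Omega(L/N)$. If $U=LN^{-\gamma}$ for a fixed $\gamma<1$, then
$V^*(U)=\Theta(L/(N\log N))$ as $N\to\infty$. This includes negative $\gamma$, so even a
nonconvex bound that grows polynomially does not permit a better order. A convex rate
$\cO(LN^{-1-\gamma})$ with $0<\gamma\le1$ forces $U\ge L\exp(\Omega(N^\gamma))$.

Third, one may prefer to measure the gradient at $x_R^{md}$ and the gap at $x_R^{ag}$, as
is done in \cite{GL}. This makes no difference when $\beta_k\le1/L$. In that case
$\|\nabla\Psi(x_k^{ag})\|\le2\|\nabla\Psi(x_k^{md})\|$, and the two sequences together form a
fixed-step method with $2N$ points. So Theorem~\ref{thm_lower} applies with $2N$ and $4U$
in place of $N$ and $U$.

\section{Concluding remarks}\label{sec_concl}

We have determined, up to absolute constants, the convex and nonconvex rates that one
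fixed-step method can have at the same time. The AG recursion of Ghadimi and Lan
attains the whole trade-off with suitable stepsizes, so neither additional memory nor
negative coefficients improve its order. The lower bound also separates fixed-step
methods from adaptive ones. For $\ell=L$, the method of \cite{GLZ} compares two function
values per iteration and obtains both optimal rates, while a fixed-step method with
the optimal convex rate has an exponentially large nonconvex bound.

The lower bound has definite limits. It uses \eqref{defU} in a dimension that grows with
$N$, and its constants are far from optimized. It does not cover projections, or
coefficients that are random or depend on the observed gradients. We do not know the
trade-off for general real coefficients when the nonconvex guarantee is required only
in a fixed dimension.

\end{document}
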